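\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\EE}{\mathcal{E}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Gvis}{\mathcal{G}_{\rm vis}}
\newcommand{\interior}{\operatorname{int}}
\newcommand{\phis}{\phi_{\rm start}}
\newcommand{\phif}{\phi_{\rm finish}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Distributed Searchlight Scheduling\\ by the Intermediate Value Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Obermeyer, Ganguli and Bullo that the Distributed One Way Sweep Strategy (DOWSS) detects every target in a simple polygon. The assumptions are theirs: finitely many stationary agents see the whole polygon and share a reference frame and a reliable broadcast channel, and the boundary contains the root and some agent from each component of the visibility graph. We extend the angle measured by an agent continuously to the points it cannot see, and apply the intermediate value theorem. The proof never keeps track of which points are clear. The theorem concerns DOWSS with the criterion for volunteering stated in the text of their paper. We show that the local test in their pseudocode differs from this criterion and can deadlock, and we give a local rule that cannot. A variant of the argument proves their Parallel Tree Sweep Strategy (PTSS) correct for agents placed according to a PTSS partition.
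\end{abstract}

\section{Introduction}

Suppose that stationary agents guard a polygonal room. Each carries a \emph{searchlight}, a single ray which it can slew about its own position and which is stopped by the walls. A target moves through the room continuously, as fast as it likes. In the \emph{Searchlight Scheduling Problem} the agents must
\begin{quote}
slew their rays so that, whatever path the target takes, some ray hits it within a finite time.
\end{quote}

The problem is due to Sugihara, Suzuki and Yamashita \cite{SSY}. They introduced the recursive One Way Sweep Strategy (OWSS) and proved that a simple polygon can be searched if the agents see all of it and each component of their visibility graph contains an agent on the boundary. Agents with several searchlights and polygons with holes are treated in \cite{YSK}, a complete algorithm is given in \cite{OGB2}, and \cite[Sec.~1.2]{Vthesis} is a survey. Obermeyer, Ganguli and Bullo \cite{OGB} turned OWSS into an asynchronous distributed algorithm, DOWSS. Their proof of its correctness \cite[Thm.~4.1]{OGB} argues that DOWSS simulates OWSS, and takes the correctness of OWSS from \cite{SSY}. The most recent argument we know for a one way sweep is Viglietta's \cite[Thm.~2]{V}, for a polyhedral analogue of boundary agents. It maintains a growing clear region and argues that this region is not recontaminated.

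The main contribution of this paper is a direct proof, under the assumptions of \cite{OGB}, which follows a single target instead. Each part of the room hidden from an agent is entered across one ray of that agent, and we give all its points the angle of that ray. The target then has a continuous \emph{bearing} even while it is hidden, so at some moment the angle of the searchlight equals this bearing. If the target is visible at that moment, it is hit. If not, it is shut in a hidden part for the whole time during which that part is searched recursively. No clear region or recontamination appears, the hidden parts need not be ordered or classified as left and right, and no general position is assumed. All the geometry comes from one crossing lemma.

Some ingredients are old. The recursion, the convexity property of its regions and the existence of a helper (Lemma~\ref{lm:helper}) go back to \cite{SSY}. That hidden parts lie behind radial segments is a standard fact about visibility polygons \cite{OR}, and the bearing is the initial direction of a shortest path, familiar from \cite{GHLST}. We prove what we need of these facts. We have not seen the bearing used to analyze a searchlight sweep before.

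One point in \cite{OGB} needs correction. The text there asks an agent to volunteer for a region if it sees the interior of the region without being in it. This is the algorithm that we prove correct. The pseudocode also requires the volunteer to see across a transmitted polyline, and with that requirement the theorem is false (Example~\ref{ex:deadlock}). We therefore show as well how volunteers meeting the stated criterion can be found by local sensing and short messages.

Section~\ref{sec:prelim} contains the definitions and the geometry, and Section~\ref{sec:network} the network model. Section~\ref{sec:alg} proves the main theorem, gives the local rule, and treats PTSS, the second algorithm of \cite{OGB}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

The environment $\EE$ is a closed simple polygon. A point $p$ \emph{sees} $x$ if the segment $[p,x]$ lies in $\EE$, and $\VV(p)$ is the set of points that $p$ sees. This set contains a neighborhood of $p$ in $\EE$. Cutting it along the rays from $p$ through the vertices of $\EE$ shows that it is a finite union of closed triangles and segments.

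The agents stand at $p^{[0]},\dots,p^{[N-1]}\in\EE$, and we name an agent by its position. Two agents are adjacent in the graph $\Gvis$ if they see each other. The \emph{beam} of $p$ at angle $\theta$ is the intersection of $\VV(p)$ with the closed ray from $p$ in direction $\theta$. Each searchlight is on during finitely many closed time intervals, in which its angle varies continuously.

\begin{definition}[clearing]
A \emph{target} is a continuous path $\gamma:[0,t^*]\to\EE$. It is \emph{detected} at time $t$ if $\gamma(t)$ lies on the beam of a searchlight that is on. The environment is \emph{cleared} if every target is detected at some time.
\end{definition}

A cleared environment is also clear in the recursive sense of \cite[Def.~2.3]{OGB}. There, a contaminated point is reached from time zero by alternately waiting at an unlit point and jumping along an unlit curve. The lit points form a closed subset of $\EE\times[0,t^*]$, so each jump can be spread over a short time interval. This produces an undetected target.

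\subsection{Problem description and assumptions}

The agents are to clear $\EE$ without a map, using their own sensors and messages from one another. We keep the \emph{standing assumptions} of \cite{OGB}:
\begin{enumerate}
\item $\EE$ is a simple polygon;
\item the agents are finite in number and together see all of $\EE$;
\item each connected component of $\Gvis$ contains an agent on $\partial\EE$.
\end{enumerate}

\subsection{One Way Sweep Strategy (OWSS)}\label{sec:owss}

\begin{definition}[regions, pockets and gaps]
A \emph{region supported by} a set $S$ of agents is a connected component $R$ of $\EE\setminus\bigcup_{q\in S}\VV(q)$. The \emph{pockets} of an agent $p$ in $R$ are the components of $R\setminus\VV(p)$. The \emph{gap} of a pocket $Q$ is $g(Q)=R\cap(\overline Q\setminus Q)$. The agent $p$ is \emph{eligible} for $R$ if $p\notin\interior R$ and $p$ sees a point of $\interior R$.
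\end{definition}

These regions are the semiconvex subregions met by OWSS, with the lit part of their boundary left out. The following properties are elementary.
\begin{itemize}
\item[(R1)] There are finitely many regions, and each is open in $\EE$ and a finite union of convex sets. The set $\interior R=R\setminus\partial\EE$ is dense in $R$. It is connected, since a path in $R$ can be pushed off the walls.
\item[(R2)] A pocket $Q$ of $p$ in $R$ is a region supported by $S\cup\{p\}$, and $g(Q)\subset\VV(p)\setminus\{p\}$. A connected subset of $R$ that meets both $Q$ and $R\setminus Q$ meets $g(Q)$. In particular, $g(Q)\ne\emptyset$ if $p$ sees a point of $R$.
\end{itemize}

\begin{lemma}[Existence of a Helper]\label{lm:helper}
Every region $R$ has an eligible agent, and no agent supporting $R$ is eligible.
\end{lemma}
\begin{proof}
Some agent sees a point of $\interior R$. Follow a path in $\Gvis$ from this agent to an agent on $\partial\EE$. The first agent on the path that is not in $\interior R$ is eligible. Supporting agents see no point of $R$.
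\end{proof}

The absence of holes is used through the next lemma.

\begin{lemma}[Crossing]\label{lm:cross}
Let $z$ see $a$ and $b$, and let $L$ be a line through $z$ with $a$ and $b$ strictly on opposite sides. Then every connected subset of $\EE$ containing $a$ and $b$ meets $L\cap\VV(z)$.
\end{lemma}
\begin{proof}
The set $C=L\cap\VV(z)$ is a component of $L\cap\EE$. Prolong it slightly at both ends, and join the new ends by a path in the exterior of $\EE$, which is connected. This gives a closed curve $\Gamma$ with $\Gamma\cap\EE=C$. The path $[a,z]\cup[z,b]$ meets $\Gamma$ only at $z$ and crosses it there, so $\Gamma$ has different winding numbers about $a$ and $b$. The winding number is constant on every connected set that misses $\Gamma$.
\end{proof}

\begin{lemma}[Shape of Regions and Gaps]\label{lm:shape}
Let $R$ be a region.
\begin{enumerate}
\item If $a,b\in R$ see each other, then $[a,b]\subset R$.
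\item The gap of a pocket $Q$ of $p$ in $R$ lies on a single beam of $p$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Otherwise a supporting agent $q$ sees a point $z$ between $a$ and $b$. It is not collinear with $a$ and $b$, or it would see $a$. Let $L$ be the line through $q$ and $z$. By Lemma~\ref{lm:cross}, $R$ meets $L\cap\VV(z)\subset\VV(q)$, which is impossible.

(ii) If $a,b\in g(Q)$ lie in different directions from $p$, some line $L$ through $p$ strictly separates them. The connected set $Q\cup\{a,b\}$ misses $L\cap\VV(p)$, contrary to Lemma~\ref{lm:cross}.
\end{proof}

Let $p$ be eligible for $R$. Define the \emph{bearing} of $x\in R\setminus\{p\}$ by
\[
\beta(x)=\begin{cases}
\text{the direction from $p$ to $x$}, & \text{if } x\in\VV(p),\\
\text{the direction of the beam containing $g(Q)$}, & \text{if $x$ is in the pocket $Q$}.
\end{cases}
\]
The values of $\beta$ are exactly the directions in which $p$ can aim at a point of $R\setminus\{p\}$.

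\begin{lemma}[Bearing]\label{lm:bearing}
These directions form an arc other than the whole circle. If we measure angles along this arc and call its ends $\phis\le\phif$, then $\beta:R\setminus\{p\}\to[\phis,\phif]$ is continuous.
\end{lemma}
\begin{proof}
As a map to the circle, $\beta$ is continuous on the visible part of $R\setminus\{p\}$ and constant on each $Q\cup g(Q)$. These finitely many sets are closed in $R\setminus\{p\}$ and cover it, so $\beta$ is continuous. Its domain contains $\interior R$, so it is connected by (R1), and the image is connected too. It remains to find a direction that is omitted. If $p\in\partial\EE$, take one pointing out of $\EE$. Otherwise $p\notin R$, and by Lemma~\ref{lm:shape}(i) $p$ cannot see $R$ in two opposite directions.
\end{proof}

We can now state OWSS. To perform the \emph{task} $(p,R)$, an agent $p$ eligible for $R$ switches its searchlight on at $\phis$, slews monotonically to $\phif$, and switches it off. For each pocket $Q$ of $p$ in $R$, it pauses at the angle of $g(Q)$ while an agent $p'$ eligible for $Q$ performs the task $(p',Q)$. Pockets with the same angle are handled in any order.

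\section{Asynchronous Network of Agents with Searchlights}\label{sec:network}

We use the model of \cite[Sec.~3]{OGB}. An agent has a unique identifier and senses its visibility set, including the visibility gaps on the boundary of that set. It cycles through speaking, listening, processing and slewing at its own pace. Each computation, and each slew through a given angle, takes finite time. Messages arrive after a bounded delay and are not lost. For DOWSS every broadcast reaches all agents, while for PTSS only parents and children need to communicate. Our proofs use nothing else about timing.

\section{Distributed Algorithms}\label{sec:alg}

\subsection{Distributed One Way Sweep Strategy (DOWSS)}

In DOWSS the root $p^{[0]}$ begins the task $(p^{[0]},\EE)$, and all other agents are idle. An agent that pauses for a pocket $Q$ broadcasts a request for help. The idle agents eligible for $Q$ volunteer; this is the criterion stated in \cite[Sec.~4.1]{OGB}. The requesting agent engages any one of them as its child and holds its beam still. The child performs its task, reports completion and becomes idle again. The parent then continues.

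\begin{theorem}[Correctness of DOWSS]\label{thm:dowss}
Suppose that
\begin{enumerate}
\item the standing assumptions hold;
\item the agents share a reference frame;
\item $p^{[0]}\in\partial\EE$;
\item the agents run DOWSS as above, with arbitrary choices among volunteers.
\end{enumerate}
Then the execution ends in finite time and $\EE$ is cleared.
\end{theorem}

\begin{proof}
We prove the following about every task $(p,R)$:
\begin{quote}
\emph{The task ends in finite time, and any target that stays in $R$ throughout the task is detected during it.}
\end{quote}
The root is eligible for $\EE$, and its task gives the theorem. Let $S$ be the set of ancestors of $p$ in the recursion, so that $S$ supports $R$. We use downward induction on $|S|$. The statement is vacuous for $|S|=N$.

When $p$ requests help with a pocket $Q$, the busy agents are those of $S\cup\{p\}$, and they support $Q$. By Lemma~\ref{lm:helper} some idle agent is eligible, so the request is answered. The induction hypothesis applies to the child's task. As there are finitely many pockets, the task $(p,R)$ occupies a finite interval $[t_0,t_1]$. On it the angle $\theta(t)$ of $p$ is continuous and nondecreasing, and runs from $\phis$ to $\phif$.

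Suppose that a target $\gamma$ stays in $R$ undetected during $[t_0,t_1]$. It avoids $p$, which lies on its own beam. By Lemma~\ref{lm:bearing}, the function $\theta(t)-\beta(\gamma(t))$ is continuous, nonpositive at $t_0$ and nonnegative at $t_1$. Hence at some time $\tau$,
\[
\theta(\tau)=\beta(\gamma(\tau)).
\]
If $p$ saw $\gamma(\tau)$, the target would be on the beam. So $\gamma(\tau)$ lies in a pocket $Q$, and $\theta(\tau)$ is the angle of $g(Q)$. The times at which $\theta$ has this value form an interval $J$, which contains both $\tau$ and the whole of the child's task for $Q$. The gap $g(Q)$ is lit throughout $J$, so the connected set $\gamma(J)\subset R$ misses it. By (R2), $\gamma(J)\subset Q$. The induction hypothesis now says that $\gamma$ is detected during the child's task, a contradiction.
\end{proof}

The proof does not need every eligible agent to volunteer. It applies to any execution in which all volunteers are eligible and each request finds at least one.

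\subsection{Finding Volunteers by Local Sensing}

In \cite{OGB} a request for $R$ carries an oriented polyline describing the part of $\partial R$ that is not wall. The pseudocode \cite[Tab.~6.1, PROCESS, line~3]{OGB} lets an agent outside $\interior R$ volunteer if it sees across this polyline into $R$. Such an agent is eligible, so this version clears $\EE$ whenever all its requests are answered. The proof in \cite{OGB} asserts that some eligible agent always sees part of the polyline. This can fail.

\begin{example}[deadlock]\label{ex:deadlock}
Let $\EE$ be the U-shaped union of the rectangles
\[
A=[0,1]\times[0,2],\qquad B=[0,3]\times[0,1],\qquad C=[2,3]\times[0,2],
\]
and put $p^{[0]}=(1,2)$, $p^{[1]}=(\tfrac52,\tfrac12)$, $p^{[2]}=(2,2)$. Then $\VV(p^{[0]})=A$, $\VV(p^{[1]})\supset B$ and $\VV(p^{[2]})=C$. The components of $\Gvis$ are $\{p^{[0]}\}$ and $\{p^{[1]},p^{[2]}\}$, so the standing assumptions hold. The root requests help with $R=\EE\setminus A$, whose polyline is $\{1\}\times[0,1]$. Agent $p^{[1]}$ is in $\interior R$, and $p^{[2]}$, although eligible, sees no point of the polyline. Under the test in the pseudocode nobody volunteers, and $R$ is never searched.
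\end{example}

The remedy is to let agents in $\interior R$ pass the request on, along the path used in Lemma~\ref{lm:helper}. A request for $R$ will carry
\begin{itemize}
\item the union $\psi$ of the current beams of the supporting agents, and
\item a point $m\in\interior\EE$ of the gap of $R$, and a direction $u$ such that $m+\epsilon u\in R$ for all small $\epsilon>0$.
\end{itemize}
The set $\psi$ misses $R$, and by induction along the recursion it contains $\overline R\setminus R$. The point $m$ exists by (R2), applied to the interior of the parent's region, and then $u$ exists by (R1). The pair $(m,u)$ simply marks the hidden side of one of the parent's visibility gaps.

\begin{lemma}[Local View of a Region]\label{lm:view}
If an agent $p$ sees $w\in R$, then $R\cap\VV(p)$ is the component of $\VV(p)\setminus\psi$ that contains $w$.
\end{lemma}
\begin{proof}
That component misses $\overline R\setminus R$, so it lies in $R$. Conversely, $R\cap\VV(p)$ misses $\psi$, so it suffices to show that it is connected. Suppose it splits into two disjoint nonempty sets closed in $R$. By Lemma~\ref{lm:shape}, each gap lies on a beam whose intersection with $R$ is convex, so each gap lies in just one of the two sets. Adding every pocket to the set containing its gap splits $R$ in the same way. But $R$ is connected.
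\end{proof}

The \emph{relay rule} is as follows. An agent $p$ is \emph{alerted} if it sees $m+\epsilon u$ for all small $\epsilon>0$, or if it sees a position announced in response to the current request. In the first case it takes $w=m+\epsilon u$ with $]m,w]\subset\VV(p)\setminus\psi$. In the second it takes the announced position as $w$. It then computes the component $W$ of $\VV(p)\setminus\psi$ containing $w$. If $p\in W\setminus\partial\EE$, it announces its own position once. Otherwise it volunteers.

\begin{theorem}[Correctness of the Relay Rule]\label{thm:relay}
Under hypotheses {\rm(i)--(iii)} of Theorem~\ref{thm:dowss}, every request made under the relay rule finds a volunteer after at most $N$ announcements, and all volunteers are eligible. Hence DOWSS with this rule clears $\EE$ in finite time.
\end{theorem}
\begin{proof}
By induction on the order of the alerts, every alerted agent sees a point of $\interior R$, has $w\in R$, and so has $W=R\cap\VV(p)$ by Lemma~\ref{lm:view}. It therefore announces its position if it is in $\interior R$, and it is eligible otherwise.

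The visibility sets cover $\EE$ by finitely many closed convex pieces. One of these contains $m+\epsilon u$ for arbitrarily small $\epsilon$, and hence for all small $\epsilon$. So some agent is alerted. Along a path in $\Gvis$ from this agent to an agent on $\partial\EE$, each agent in $\interior R$ alerts the next, and the first one outside $\interior R$ volunteers.

The engaged volunteer knows $R\cap\VV(p)$. This gives it $\phis$, $\phif$ and the parts of its visibility gaps that lie in $R$, so it can perform its task and compose its own requests. If two of these gaps lead into the same pocket, requesting it twice does no harm. The proof of Theorem~\ref{thm:dowss} now applies.
\end{proof}

\subsection{Parallel Tree Sweep Strategy (PTSS)}

A \emph{PTSS partition} cuts $\EE$ along noncrossing chords into closed cells $\PP^{[0]},\dots,\PP^{[N-1]}$, whose dual graph is a tree rooted at $\PP^{[0]}$. Each cell $\PP^{[k]}$ is star-shaped about its agent $p^{[k]}$. The root agent is on $\partial\EE$. Every other agent $p^{[k]}$ is at an end of the chord $c^{[k]}$ that separates its cell from the parent cell.

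In PTSS each agent slews once, monotonically, through the angle of its cell at its own position. The root starts along a wall, and any other agent starts along its chord. When a parent reaches the chord of a child, it waits until the child has lit that chord. The child holds still until the parent reports that it has passed over the whole chord. Both then continue independently. The following is \cite[Thm.~4.10]{OGB}.

\begin{theorem}[Correctness of PTSS]
If $\EE$ is a simple polygon and the agents are placed according to a PTSS partition and run PTSS, then $\EE$ is cleared in finite time.
\end{theorem}
\begin{proof}
A child lights its chord as soon as it is asked to. By induction from the root, all agents therefore finish by some time $t^*$.

For $x\in\PP^{[k]}$, let $I^{[k]}(x)$ be the set of times at which agent $k$ lights $x$. This is a nonempty compact interval, because the sweep is monotone and covers less than a full turn. If $x\in c^{[k]}$, then agent $k$ and its parent light $x$ at a common time. The cells containing a given $x$ form a fan in which consecutive cells share a chord through $x$. Hence
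\[
I(x)=\bigcup_{k\,:\,x\in\PP^{[k]}}I^{[k]}(x)
\]
is again a nonempty compact interval. Moreover $\{(x,t):t\in I(x)\}$ is a finite union of compact sets. For any target $\gamma$, it follows that
\[
\{t:t\le\max I(\gamma(t))\}\qquad\text{and}\qquad\{t:t\ge\min I(\gamma(t))\}
\]
are closed subsets of $[0,t^*]$. They cover $[0,t^*]$ and contain $0$ and $t^*$ respectively, so they share a point $\tau$. Then $\tau\in I(\gamma(\tau))$, and $\gamma$ is detected at time $\tau$.
\end{proof}

The last step is the one-dimensional case of Kakutani's fixed point theorem \cite{K}.

\section{Conclusions}

Under the standing assumptions, DOWSS succeeds because a sweeping searchlight must at some moment match the bearing of the target. Delays in the network only lengthen pauses, so asynchrony adds nothing to the proof. The polyline test of \cite{OGB} can fail to find a helper, and the relay rule repairs this with at most $N$ extra one-point messages per request. We have not revisited the bounds on clearing time in \cite{OGB}. Polygons with holes are also outside our scope: there a pocket can have gaps on different beams, and the bearing is no longer defined.

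\begin{thebibliography}{9}

\bibitem{GHLST}
{\sc L.~Guibas, J.~Hershberger, D.~Leven, M.~Sharir, and R.~E. Tarjan}, {\em Linear-time algorithms for visibility and shortest path problems inside triangulated simple polygons}, Algorithmica, 2 (1987), pp.~209--233.

\bibitem{K}
{\sc S.~Kakutani}, {\em A generalization of Brouwer's fixed point theorem}, Duke Mathematical Journal, 8 (1941), pp.~457--459.

\bibitem{OGB}
{\sc K.~J. Obermeyer, A.~Ganguli, and F.~Bullo}, {\em Asynchronous distributed searchlight scheduling}, arXiv:cs/0701077, 2007. A conference version appeared in the IEEE Conference on Decision and Control, 2007. Our references are to the arXiv version.

\bibitem{OGB2}
{\sc K.~J. Obermeyer, A.~Ganguli, and F.~Bullo}, {\em A complete algorithm for searchlight scheduling}, International Journal of Computational Geometry and Applications, 21 (2011), pp.~101--130.

\bibitem{OR}
{\sc J.~O'Rourke}, {\em Art Gallery Theorems and Algorithms}, Oxford University Press, 1987.

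\bibitem{SSY}
{\sc K.~Sugihara, I.~Suzuki, and M.~Yamashita}, {\em The searchlight scheduling problem}, SIAM Journal on Computing, 19 (1990), pp.~1024--1040.

\bibitem{Vthesis}
{\sc G.~Viglietta}, {\em Guarding and Searching Polyhedra}, Ph.D. thesis, University of Pisa, 2012. arXiv:1211.2483.

\bibitem{V}
{\sc G.~Viglietta}, {\em Searching polyhedra by rotating half-planes}, International Journal of Computational Geometry and Applications, 22 (2012), pp.~243--275. Numbering as in arXiv:1104.4137.

\bibitem{YSK}
{\sc M.~Yamashita, I.~Suzuki, and T.~Kameda}, {\em Searching a polygonal region by a group of stationary $k$-searchers}, Information Processing Letters, 92 (2004), pp.~1--8.

\end{thebibliography}

\end{document}
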